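# Bisimulation Metrics Are Universal: The Limits of Behavioural Representations for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents are often trained to give each state a short feature vector from which a behavioural distance can be read. Castro et al. (2023) showed that logarithmically many features suffice for their kernel similarity metric (KSMe), and left open whether anything similar holds for bisimulation metrics. We settle this question through a structure theorem. For *every* $n$-point metric $\rho$, the function $(1-e^{-\rho})/2$ is, to any fixed accuracy, the normalised on-policy bisimulation metric between $n$ states of a process with polynomially many states, binary rewards and logarithmic horizon. The exponential in this statement is optimal. We deduce that the cost of representing bisimulation metrics on $N$ states has a sharp threshold at an additive error of one quarter of the value range. Above the threshold, KSMe gives a representation with $O(\log N)$ bits per state. Below it, $N^{\Omega(1)}$ bits are necessary, however the distance is computed from the features. The main construction turns a coupling of two Markov chains into the prover of an interactive proof.

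## 1 Introduction

An agent in a large environment sees its state $x$ through a learned embedding $\phi(x)$, and what it learns about one state carries over to states with similar embeddings. A popular way to control this generalisation is to choose a behavioural distance and to train $\phi$ until that distance can be read off from $\phi(x)$ and $\phi(y)$. The read-out, which we call the *decoder*, may be a norm (Zhang et al., 2021), a combination of norms and an angle (Castro et al., 2021), or a learned function (Castro, 2020; Roh et al., 2026).

The standard choice of distance is the bisimulation metric (Ferns et al., 2004), usually in its on-policy form $d^\pi_\sim$ (Castro, 2020). Training towards it presupposes that a compact embedding can express it. Castro et al. (2023) drew attention to this assumption. They proved that a different distance, the kernel similarity metric $d^\pi_{ks}$, is nearly a squared Euclidean distance in dimension logarithmic in the number of states. They suggested embeddability as one reason for its empirical advantage over bisimulation, and left the embeddability of bisimulation metrics open.

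Showing that $d^\pi_\sim$ is not Euclidean would be only a partial answer. Another decoder might succeed, or the failure might involve only distances too small to matter. We therefore consider two questions:

1. Which geometries can an on-policy bisimulation metric have, at scales comparable to the range of the value function?
2. How accurately can any compact representation, with any decoder, express it?

Our contributions are the following.

- We prove that on-policy bisimulation metrics contain $(1-e^{-\rho})/2$, to any fixed accuracy, for every finite metric $\rho$. Polynomially many states suffice, even when each transition is the toss of a fair coin (Section 3.4).
- We show that the exponential cannot be improved (Section 3.5).
- We prove an exact version up to scaling, which rules out a Johnson–Lindenstrauss theorem for bisimulation metrics at every discount factor (Section 3.6).
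- We show that KSMe, shifted by a constant, approximates the bisimulation metric within a quarter of the value range. No representation of subpolynomial size achieves a smaller constant (Sections 4.1 and 4.2).
- We extend the lower bound to real-valued features and to neural decoders fitted to the environment (Section 4.3).

## 2 Background

We write $\log$ for the logarithm to base two, and $\log^*$ for the iterated logarithm. The letters $c$ and $C$ denote positive absolute constants unless they carry subscripts.

### 2.1 Markov decision processes

Fixing a policy $\pi$ in a finite Markov decision process gives a *Markov reward process* (MRP). It has a state space $\mathcal X$, transition distributions $P_x$ and expected rewards $r_x$, which we take to lie in $[0,1]$. The discount factor is $\gamma\in(0,1)$. The *horizon* $H=1/(1-\gamma)$ is also the length of the range of possible values.

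An MRP is itself a decision process with one action. Our lower bounds therefore also apply to the metric of Ferns et al. (2004).

### 2.2 Bisimulation and kernel similarity metrics

Let $\mathcal W(d)$ be the Kantorovich distance with ground cost $d$. The on-policy bisimulation metric is the unique solution of

$$d^\pi_\sim(x,y)=|r_x-r_y|+\gamma\,\mathcal W(d^\pi_\sim)(P_x,P_y).$$

It is a pseudometric, and we normalise it as $\bar d=(1-\gamma)d^\pi_\sim\in[0,1]$.

A *causal coupling* is a pair of trajectories $(X_t)$, $(Y_t)$ adapted to a common filtration, such that given the past at time $t$ the next states have laws $P_{X_t}$ and $P_{Y_t}$. Unrolling the fixed-point equation gives

$$\bar d(x,y)=\min\ \mathbb E\Big[(1-\gamma)\sum_{t\ge0}\gamma^t\,|r_{X_t}-r_{Y_t}|\Big].\tag{1}$$

The minimum is over causal couplings started at $(x,y)$, and a Markov coupling attains it (Moulos, 2021; Calo et al., 2024).

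Using independent trajectories in (1) gives $(1-\gamma)U^\pi(x,y)$, where $U^\pi$ is the MICo distance (Castro et al., 2021). Castro et al. (2023) proved that

$$d^\pi_{ks}(x,y)=U^\pi(x,y)-\tfrac12\big(U^\pi(x,x)+U^\pi(y,y)\big).$$

Write $\bar d_{ks}=(1-\gamma)d^\pi_{ks}$. Let $\mu$ be the law of an independent pair $(t,u)$, where $t\geq0$ has probabilities $(1-\gamma)\gamma^t$ and $u$ is uniform on $[0,1]$. Put $F_x(t,u)=\Pr(r_{X_t}>u\mid X_0=x)$. Since $|r-r'|=\int_0^1|\mathbf 1[r>u]-\mathbf 1[r'>u]|\,du$, we have

$$(1-\gamma)U^\pi(x,y)=\int (F_x+F_y-2F_xF_y)\,d\mu,\qquad \bar d_{ks}(x,y)=\int(F_x-F_y)^2\,d\mu.\tag{2}$$

### 2.3 Metric embeddings

A function $d'$ approximates $d$ with *distortion* $D$ if some multiple of $d'$ lies between $d/D$ and $d$. We use four known results. None is needed for the universality theorems.

**(E1)** The worst-case distortion for approximating an $n$-point metric by Euclidean distances, or by squared Euclidean distances, is $\Theta(\log n)$. The upper bounds follow from Bourgain (1985), since Euclidean metrics are also squared Euclidean (Schoenberg, 1938). The lower bounds follow from the spectral inequality for expanders (Linial et al., 1995; Matoušek, 2002, Chapter 15).

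**(E2)** For each $D\ge1$ and all large $n$, some $n$-point metric embeds with distortion $D$ in no normed space of dimension less than $n^{c/D}$ (Matoušek, 1996).

**(E3)** For each integer $j\ge2$, every $n$-point metric embeds with distortion $2j-1$ in $\ell_\infty^m$, where $m=O(jn^{1/j}\log n)$ (Matoušek, 1996).

**(E4)** A list of $s$ real polynomials of degree at most $d$ in $p$ variables has at most $(8eds)^p$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

### 2.4 Prior work on the geometry of transport distances

Bourgain (1986) proved that the Kantorovich space over $\ell_1$ contains every finite metric with bounded distortion. Andoni et al. (2018) proved a universality theorem for snowflaked metrics in Wasserstein spaces over $\mathbb R^3$. Khot and Naor (2006) obtained optimal distortion lower bounds for the Kantorovich metric over the Hamming cube, using uniform measures on cosets of a linear code. Sketching lower bounds were given by Andoni et al. (2008; 2015).

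These are the closest results that we know. Our problem requires the ground metric to be generated by scalar rewards, the number of states to be polynomial, and the scale not to shrink with the number of points. The last two requirements are what yield polynomial lower bounds at constant additive error.

We borrow several ideas. Uniform measures on cosets are used as in Khot and Naor (2006). Lemma 3 adapts the sum-check protocol (Lund et al., 1992) for inner products (Aaronson and Wigderson, 2009), in the folding form of Bootle et al. (2016). Lemma 5 combines polynomial fingerprints with the familiar sensitivity of causal transport to the time at which information is revealed. A shared background measure, as in Theorem 8, appears in Andoni et al. (2018). The count of subgraphs of a graph of large girth in Theorem 14 follows Matoušek (1996) and Thorup and Zwick (2005).

## 3 Universality of bisimulation metrics

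We describe our MRPs as randomised programs that output one bit. By (1), the distance between two inputs measures how often the best coupling fails to make two runs output the same bit. We will design the program so that a coupling can do well only by proving that the inputs are joined by a short path in a given graph.

### 3.1 Definition

**Definition 1.** A *program* with $T$ rounds starts with its input $Z_0$ in memory. In round $t$ it draws a fresh uniform bit string $\omega_t$, whose positive length depends only on $t$. It then replaces $Z_{t-1}$ by a function $Z_t$ of $(t,Z_{t-1},\omega_t)$. Its output is $Z_T\in\{0,1\}$. It uses *space* $S$ if every $Z_t$ and every $\omega_t$ fits in $S$ bits. The update functions are arbitrary.

A program defines an MRP on the pairs $(t,Z_t)$. The states $(T,0)$ and $(T,1)$ are absorbing, and the reward is $1$ at $(T,1)$ and $0$ elsewhere. We identify the input $x$ with the state $(0,x)$.

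The *fair-coin version* of this MRP draws each string one bit per transition, storing the bits drawn so far in the current round. Both versions have at most $(T+1)2^{2S+1}$ states. The *depth* is the number of transitions before absorption. It is $T$ in the first version, and the total number of random bits in the second.

A *coupling of two runs* is a joint law for their strings, adapted to a common filtration, under which each of $\omega_t,\omega_t'$ is uniform given the past before round $t$. A *shift coupling* is one of the form

$$\omega'_t=\omega_t+\sigma_t(\omega_1,\dots,\omega_{t-1}),$$

with addition modulo two.

**Lemma 2.** *Suppose that the outputs on inputs $x$ and $y$ differ with probability at least $p_-$ under every coupling, and at most $p_+$ under some shift coupling. Then in either version of the MRP, with $T$ denoting its depth,*

$$\gamma^Tp_-\le\bar d(x,y)\le\gamma^Tp_+.$$

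*Proof.* The cost of a causal coupling in (1) is $\gamma^T$ times the probability that the outputs differ. A shift coupling gives a causal coupling in either version, because each shift is known when its round begins. This proves the upper bound.

Conversely, take an optimal Markov coupling. After each pair of next states is sampled, sample each run's string (or bit) uniformly among those leading to its next state. Each string (or bit) is then uniform given the joint past. In the fair-coin version it follows that the whole string of a round is uniform given the past before that round. We obtain a coupling of the runs with the same outputs, which proves the lower bound. ∎

We call some rounds *recorded* and the others *free*. The strings of the recorded rounds are appended to a *transcript* kept in memory. A shift coupling is *honest* if its shift is zero in every recorded round.

The program variables lie in vector spaces of characteristic two. For a variable $v$, let $\Delta v=v+v'$ be its difference between the two runs. We write $|v|$ for Hamming weight.

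The program will often draw $v$ uniformly subject to a constraint $\Lambda v=w$, where $\Lambda$ is a fixed surjective $\mathbb F_2$-linear map. It does so by adding a uniform element of $\ker\Lambda$, written in a fixed basis, to a particular solution. In such a round, a shift can produce any previously determined difference $\Delta v$ with $\Lambda\Delta v=\Delta w$.

A free round thus lets the coupling send a message, namely a difference of its choice. A recorded round acts as a random challenge, because we will penalise unequal transcripts at the end.

### 3.2 Testing a difference

The first subroutine reduces an arbitrary condition on the difference of two inputs to a condition on the difference of two much shorter outputs.

**Lemma 3.** *Let $0\in A\subseteq\mathbb F_2^g$, let $m\geq1$ be an integer, and let $\eta\in(0,1)$. Put $h=\lceil2^{g/m}\rceil$, let $q$ be the least power of two with $q\ge2hm/\eta$, and let*

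$$Q=\{(u,v,uv):u,v\in\mathbb F_q\}.$$

*There is a subroutine with input $z\in\mathbb F_2^g$ and output $o\in\mathbb F_q^3$ such that:*

1. *if $\Delta z\in A$, some honest coupling always gives $\Delta o\in Q$;*
2. *if $\Delta z\notin A$, then under every coupling the probability that the recorded strings agree and $\Delta o\in Q$ is at most $\eta$.*

*It has $m$ free rounds of $(2h-2)\log q$ bits and $m$ recorded rounds of $\log q$ bits, and it uses space $g+O((m+h)\log q)$.*

*Proof.* Order $\mathbb F_2^g$ arbitrarily. On input $z$, define vectors $a,a^*$ over $\mathbb F_q$, indexed by $w\in\mathbb F_2^g$, by

$$a(w)=\mathbf 1[w=z],\qquad a^*(w)=\mathbf 1[w<z\text{ and }w+z\notin A].$$

For two inputs $z,z'$ we then have

$$\langle\Delta a,\Delta a^*\rangle=\mathbf 1[\Delta z\notin A].\tag{3}$$

Indeed, both sides vanish if $z=z'$. Otherwise, the only term that can be non-zero is the vector $a^*$ of the larger input evaluated at the smaller input.

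Pad the vectors with zeros to length $h^m$, and set $s=0$. Repeat the following *fold* $m$ times.

- In a free round, draw a uniform polynomial $f\in\mathbb F_q[t]$ of degree at most $2h-2$ whose coefficient of $t^{h-1}$ is $s$.
- In a recorded round, draw $\lambda\in\mathbb F_q$. Split each vector into $h$ equal blocks, and set
$$a\leftarrow\sum_{i=0}^{h-1}\lambda^ia_i,\qquad a^*\leftarrow\sum_{i=0}^{h-1}\lambda^{h-1-i}a^*_i,\qquad s\leftarrow f(\lambda).$$

At the end the vectors are scalars, and the output is $o=(a,a^*,s)$. The long vectors are functions of $z$ and the recorded strings, so they are never stored. This gives the space bound.

Call the two runs *consistent* when $\Delta s=\langle\Delta a,\Delta a^*\rangle$. By (3), they are initially consistent exactly when $\Delta z\in A$. They are finally consistent exactly when $\Delta o\in Q$. Before a fold, define

$$f^*(t)=\Big\langle\sum_it^i\Delta a_i,\ \sum_jt^{h-1-j}\Delta a_j^*\Big\rangle.$$

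This polynomial has degree at most $2h-2$, and its coefficient of $t^{h-1}$ is $\langle\Delta a,\Delta a^*\rangle$. If both runs draw the same $\lambda$, they are consistent after the fold exactly when $(\Delta f)(\lambda)=f^*(\lambda)$.

If the runs are consistent before the fold, a shift can arrange $\Delta f=f^*$, and they remain consistent. This proves the first claim.

If they are inconsistent, then $\Delta f-f^*$ is a non-zero polynomial, determined before $\lambda$ is drawn. It vanishes at $\lambda$ with conditional probability at most $2h/q\le\eta/m$. A union bound over the folds proves the second claim. ∎

Since $0\in Q$ and $\mathbb F_q^3\cong\mathbb F_2^{3\log q}$, we may apply the lemma again to the output, with $Q$ in place of $A$. A *test for $A$* will mean one application, or two in succession. It satisfies both claims with error $2\eta$. We use $q$ and $Q$ for the parameters of its last application.

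### 3.3 Counting the edges of a path

A single test distinguishes adjacent from non-adjacent vertices of a graph. To measure longer distances, we maintain a counter in the Hamming weight of a difference. The coupling is repeatedly asked to exhibit a path whose length is at most the counter. Each time it cannot, the counter increases.

Let $G=(V,E)$ be a graph with $|V|\geq2$ and path metric $d_G$. Fix an integer $K\ge1$ and $\eta\in(0,1)$. Let $L$ be the least power of two with $L\ge3K^2/\eta$, and put $g=1+\lceil(2K+2)\log|V|\rceil$.

Choose $\chi:V\to\mathbb F_2^{g-1}$ so that its values do not sum to zero on any non-empty set of at most $2K+2$ vertices. A greedy choice works, as each new value must avoid at most $|V|^{2K+1}$ sums. For $x\ne y$, $w\le K$ and edges $u_iv_i$, we have

$$\chi(x)+\chi(y)=\sum_{i=1}^w\big(\chi(u_i)+\chi(v_i)\big)\quad\Longrightarrow\quad d_G(x,y)\le w.\tag{4}$$

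To see this, note that each vertex must occur an even number of times in the equation. So $x$ and $y$ are the only vertices of odd degree in the multigraph formed by these edges, and they lie in the same component.

Fix a test for

$$A=\{0\}\cup\{(1,\chi(u)+\chi(v)):uv\in E\}\subseteq\mathbb F_2^g.$$

On input $x\in V$, the *counting subroutine* draws $b\in\mathbb F_2^L$ in a free round. It then performs the following *stage* $K$ times.

1. In a free round, draw $z_1,\dots,z_L\in\mathbb F_2^{g-1}$ uniformly subject to $\sum_\ell z_\ell=\chi(x)$.
2. For each $\ell\in[L]$ in turn, run the test on $(b_\ell,z_\ell)$, obtaining $o_\ell$.
3. In a free round, draw $v=(v_1,\dots,v_L)\in(\mathbb F_2^Q)^L$ uniformly subject to
$$\sum_{a\in Q}v_\ell(a)\,(1,a)=(b_\ell,o_\ell)\quad\text{for every }\ell.\tag{5}$$
4. In a recorded round, draw a uniform function $\theta:[L]\times Q\to[L]$. For each $j\in[L]$, set $b_j\leftarrow\sum_{\theta(\ell,a)=j}v_\ell(a)$.

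Step 3 is possible because the vectors $(1,a)$, $a\in Q$, span $\mathbb F_2\times\mathbb F_q^3$ over $\mathbb F_2$. Indeed, $Q$ contains $0$, $(u,0,0)$, $(0,u,0)$ and $(u,1,u)$ for every $u$.

**Lemma 4.** *Run the counting subroutine on inputs $x$ and $y$, and consider the final value of $b$.*

1. *Some honest coupling always gives $|\Delta b|\le d_G(x,y)$.*
2. *Under every coupling, the probability that the transcripts agree and $|\Delta b|<\min\{d_G(x,y),K\}$ is at most $3K\eta$.*

*Proof.* Both claims are immediate if $x=y$, so assume $x\ne y$.

For the first claim, begin with the case $xy\in E$. We keep $|\Delta b|=1$ throughout, which can be arranged in the initial round. Suppose that a stage begins with $\Delta b$ supported on $\ell$. In step 1, choose $\Delta z_\ell=\chi(x)+\chi(y)$ and all other differences zero. In step 2, use the honest coupling of the test at position $\ell$, and zero shifts elsewhere. Then $\Delta o_\ell\in Q$, and the other outputs agree.

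In step 3, choose $\Delta v$ to be the indicator of the single pair $(\ell,\Delta o_\ell)$. This satisfies the difference of the constraints (5). After step 4, with the same $\theta$ in both runs, we again have $|\Delta b|=1$.

Now take a shortest path $x=x_0,\dots,x_k=y$; if there is no path, there is nothing to prove. Generate the strings of the run on $x_{i+1}$ from those of the run on $x_i$, using the coupling just described. The total shift in each round is a function of the earlier strings of the run on $x_0$, and it vanishes in recorded rounds. The first and last runs are therefore honestly coupled, and their final vectors $b$ differ in at most $k$ positions.

For the second claim, put $k=\min\{d_G(x,y),K\}$. Condition on the past at the start of a stage, and let $w=|\Delta b|$. We show that, except with probability $3\eta$, either the recorded strings of this stage differ or the stage ends with

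$$|\Delta b|\ge\min\{w+1,k\}.\tag{6}$$

A union bound over the $K$ stages then proves the claim.

The first coordinate of (5) gives $|\Delta v_\ell|\equiv\Delta b_\ell\pmod 2$, so $|\Delta v_\ell|\ge|\Delta b_\ell|$. If equality holds, $\Delta v_\ell$ has weight zero or one, and (5) forces $\Delta o_\ell\in Q$. Hence $|\Delta v|\ge w$ always, and $|\Delta v|\ge w+1$ if some $\Delta o_\ell$ lies outside $Q$.

Suppose that $w<k$. After step 1, some position has $(\Delta b_\ell,\Delta z_\ell)\notin A$. Otherwise, $\chi(x)+\chi(y)=\sum_\ell\Delta z_\ell$ would contradict (4). Apply the guarantee of the test to the first such position, conditionally on the past. Except with probability $2\eta$, either its recorded strings differ or $\Delta o_\ell\notin Q$. Whether or not $w<k$, we may therefore assume that $|\Delta v|\ge\min\{w+1,k\}$.

It remains to consider step 4. When the two functions $\theta$ agree, the new $\Delta b$ is $\sum_{i\in\operatorname{supp}\Delta v}e_{\theta(i)}$, where the $e_j$ are the standard basis vectors. We bound this expression using the first run's $\theta$, which is uniform given the past. Select $j=\min\{|\Delta v|,K\}$ elements of the support, and condition on the sum $u$ contributed by the others.

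If $|u|\ge2K$, the total has weight at least $K\ge j$. Otherwise, except with probability $3K^2/L\le\eta$, the selected elements are sent to distinct positions outside the support of $u$. The weight is then again at least $j$. Since $k\le K$, this proves (6). ∎

### 3.4 The universality theorem

The last ingredient converts disagreement of two strings into disagreement of rewards. Its proof is in Appendix A.

**Lemma 5.** *For $B\ge1$ and $\eta\in(0,1)$, there is a subroutine with input in $\{0,1\}^B$ whose output is a fair bit for every input, and which has the following properties. On distinct inputs, the outputs differ with probability at least $(1-\eta)/2$ under every coupling, and at most $1/2$ when both runs use the same strings. It has $O(\log^*B)+O_\eta(1)$ rounds. Its space and its total number of random bits are $O(B)+O_\eta(1)$.*

**Theorem 6 (Universality).** *Let $\delta\in(0,1/2]$ and $\alpha\in(0,1]$, and let $n$ be sufficiently large in terms of $\delta$ and $\alpha$. For every $n$-point metric space $(M,\rho)$, there is an MRP with $N$ states and rewards in $\{0,1\}$, whose state space contains $M$, such that*

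$$\left|\gamma^{-T}\,\bar d(x,y)-\frac{1-e^{-\rho(x,y)}}2\right|\le\delta\qquad\text{and}\qquad\bar d_{ks}(x,y)=0$$

*for all $x,y\in M$ and all $\gamma\in(0,1)$. The integer $T$ does not depend on $\rho$ or $\gamma$. Any one of the following can be arranged:*

- **(a)** *$N\le n^{C\delta^{-7}}$ and $T=O_\delta(\log n/\log\log n)$;*
- **(b)** *$N\le n^{C\delta^{-7}}$ and $T=O_\delta(\log^{3/2}n)$, and each transition is determined by one fair coin;*
- **(c)** *$N\le2^{n^\alpha}$ and $T\le C\log^*n$.*

Since $\gamma^T\ge1-T/H$, the discounting is negligible once the horizon is large compared with $T$.

*Proof.* **Reduction to a graph.** Let $p$ be a power of $1/2$ in $(\delta/8,\delta/4]$, and set

$$\tau=-\ln(1-p),\qquad K=\lceil\tau^{-1}\ln(2/\delta)\rceil,\qquad\eta=\frac{\delta}{4K}.$$

The function $\rho'=\min\{\lceil\rho/\tau\rceil,K\}$ is a metric. As $\tau\le\delta/2$ and $e^{-\tau K}\le\delta/2$, we have

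$$|e^{-\tau\rho'}-e^{-\rho}|\le\delta/2.\tag{7}$$

Join each pair of distinct points $x,y\in M$ by a new path of length $\rho'(x,y)$. Add isolated vertices until there are $Kn^2$ vertices. By the triangle inequality, the resulting graph $G$ has $d_G=\rho'$ on $M$.

**The program.** Run the counting subroutine for $G$. In one more recorded round, draw $R\subseteq[L]$, including each position independently with probability $p$. Finally, apply Lemma 5 to the string

$$\zeta=\big(\text{transcript},\ (b_\ell\mathbf 1[\ell\in R])_{\ell\in[L]}\big).$$

Fix $x,y\in M$, and put $k=\rho'(x,y)$. Extend the honest coupling of Lemma 4 by zero shifts. Then $\zeta=\zeta'$ whenever $R$ misses the support of $\Delta b$, which has probability at least $(1-p)^k=e^{-\tau k}$. The outputs therefore differ with probability at most $(1-e^{-\tau k})/2$.

Under an arbitrary coupling, $\zeta=\zeta'$ requires that the transcripts agree and that $R$ misses the support of $\Delta b$. Lemma 4 gives

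$$\Pr(\zeta=\zeta')\le3K\eta+e^{-\tau k}.$$

By Lemma 5, the outputs differ with probability at least

$$\tfrac12\big(\Pr(\zeta\ne\zeta')-\eta\big)\ge\tfrac12\big(1-e^{-\tau k}-\delta\big).$$

Lemma 2 and (7) now give the estimate for $\bar d$, with $T$ the depth.

From every input, the rewards are zero for $T$ steps and then equal to a single fair bit forever. By (2), $\bar d_{ks}$ vanishes on $M$.

**Size in (a) and (b).** We have $K=O(\delta^{-1}\log(2/\delta))$, $L=O(K^3/\delta)$ and, for large $n$, $g=\Theta(K\log n)$.

For the test, first apply Lemma 3 with $m=\lceil2g/\log g\rceil$. Then $h\le\lceil\sqrt g\,\rceil$, and the field has size at most $g^2$ for large $n$. This application has $O(g/\log g)$ rounds and draws $O(g^{3/2})$ bits. It uses space $O(g)$, including its recorded strings.

Its output length $g'$ is at most $6\log g$ and tends to infinity with $n$. Apply Lemma 3 again, choosing the parameters by the same rule with $g'$ in place of $g$. The final set $Q$ has size at most $(g')^4=o(g)$.

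For large $n$, storing $v$ or $\theta$ therefore takes $O(Lg)$ bits. Each stage needs $O(Lg)$ bits of working space and adds $O(Lg)$ bits to the transcript. The whole program uses space

$$O(KLg)=O(K^5\delta^{-1}\log n)=O(\delta^{-7}\log n).$$

It has $O_\delta(\log n/\log\log n)$ rounds and draws $O_\delta(\log^{3/2}n)$ bits. The two versions of its MRP give (a) and (b).

**Size in (c).** Use a single application of Lemma 3, with $m$ independent of $n$. Then $h\le q=O_{\delta,m}(n^{C_\delta/m})$, and the program uses space $O_{\delta,m}(q^2+\log n)$. This is $o(n^\alpha)$ if $m$ is large enough in terms of $\delta$ and $\alpha$. The number of rounds is $O_{\delta,m}(1)+O(\log^*n)$, which is at most $C\log^*n$ for large $n$.

In all three cases the numbers and lengths of the rounds do not depend on $\rho$. ∎

When transitions are deterministic, (1) and (2) give $\bar d=\bar d_{ks}$, and the embedding theorem of Castro et al. (2023) applies to the bisimulation metric. Part (b) shows that a single coin toss per step is enough for universality.

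### 3.5 Optimality of the exponential

Call $\Phi:[0,\infty)\to[0,1]$ *attainable* if, for every finite metric $\rho$, the function $\Phi\circ\rho$ is a uniform limit of restrictions of normalised on-policy bisimulation metrics. Any finite metric space can be enlarged, and $\gamma$ can be taken close to $1$. So Theorem 6 shows that $(1-e^{-t})/2$ is attainable.

Rescaling $\rho$ changes the slope of $\Phi$ at the origin, so that slope is only a normalisation. Once it is fixed, no larger function is attainable.

**Proposition 7.** *In any MRP, the similarity $\kappa=1-2\bar d$ satisfies*

$$\Big(\frac1k\sum_{i=1}^k\kappa(x_0,x_i)\Big)^2\le\frac1{k^2}\sum_{i,j=1}^k\kappa(x_i,x_j)$$

*for all states $x_0,\dots,x_k$. Consequently, every attainable $\Phi$ is at most $1/2$. If also $\Phi(t)\le t/2+o(t)$ as $t\to0$, then $\Phi(t)\le(1-e^{-t})/2$ for all $t$.*

*Proof.* Generate trajectories $X^0,\dots,X^k$ from $x_0,\dots,x_k$ as follows. At each time, first sample the next state of $X^0$. Then sample the other next states independently, each conditionally on that state under an optimal Markov coupling with $X^0$. Every pair of trajectories is causally coupled, and each pair $(X^0,X^i)$ is optimally coupled.

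Draw $(t,u)\sim\mu$ independently, and put $\xi_i=2\cdot\mathbf 1[r_{X^i_t}>u]-1$. By (1),

$$\mathbb E[\xi_0\xi_i]=\kappa(x_0,x_i),\qquad\mathbb E[\xi_i\xi_j]\le\kappa(x_i,x_j).$$

The Cauchy–Schwarz inequality for $\xi_0$ and $k^{-1}\sum_{i=1}^k\xi_i$ gives the first claim.

Apply it to a star with $k$ legs of length $t$, and let $k\to\infty$. We obtain $(1-2\Phi(t))^2\le1-2\Phi(2t)$, and in particular $\Phi\le1/2$. Iterating gives

$$1-2\Phi(t)\ge\big(1-2\Phi(2^{-j}t)\big)^{2^j}.$$

Under the slope condition, the lower limit of the right-hand side is at least $e^{-t}$. ∎

### 3.6 Distortion bounds on embeddings

If distances are allowed to be very small, a simpler construction reproduces any metric exactly. This is enough for questions about distortion.

**Theorem 8.** *Let $\gamma\in(0,1)$, and let $(M,\rho)$ be a metric space with $n\ge2$ points. There are an MRP with at most $2n^3$ states, states $(s_x)_{x\in M}$ and a number $a>0$ such that $d^\pi_\sim(s_x,s_y)=a\,\rho(x,y)$ for all $x,y\in M$.*

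*Proof.* Identify $M$ with $[n]$, and rescale so that $\rho\le1$. We maintain states with $d^\pi_\sim(s_x,s_y)=a\,\sigma(x,y)$, where $a\le1$ and $\sigma\ge\rho$ is a metric. Initially $s_x$ is absorbing with reward $(1-\gamma)x/n$, so $a=1/n$ and $\sigma(x,y)=|x-y|$.

Given distinct $u,v\in M$, put $\nu=\sum_z\delta_{s_z}$ and $a'=\gamma a/(n+1)$. For each $x\in M$, add three states:

| State | Reward | Transition distribution |
|---|---|---|
| $x^+$ | $0$ | $(\nu+\delta_{s_x})/(n+1)$ |
| $x^-$ | $a'\rho(u,v)$ | $(\nu+\delta_{s_u}+\delta_{s_v}-\delta_{s_x})/(n+1)$ |
| $s_x'$ | $0$ | $(\delta_{x^+}+\delta_{x^-})/2$ |

Distances between old states do not change. By duality, the Kantorovich distance depends only on the difference of the two measures and is homogeneous in that difference. Between two pairs of unit masses, it is the cost of the cheaper matching. Hence

$$d^\pi_\sim(x^+,y^+)=d^\pi_\sim(x^-,y^-)=a'\sigma(x,y),$$

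$$d^\pi_\sim(x^+,y^-)=d^\pi_\sim(x^-,y^+)=a'\tilde\sigma(x,y),$$

where

$$\tilde\sigma(x,y)=\rho(u,v)+\min\{\sigma(x,u)+\sigma(y,v),\ \sigma(x,v)+\sigma(y,u)\}.$$

Taking the cheaper matching once more gives $d^\pi_\sim(s_x',s_y')=\gamma a'\sigma'(x,y)$, with $\sigma'=\min\{\sigma,\tilde\sigma\}$.

The triangle inequality for $\rho$ gives $\rho\le\sigma'\le\sigma$, and $\sigma'(u,v)=\rho(u,v)$. Replace $(s_x,a,\sigma)$ by $(s_x',\gamma a',\sigma')$, and repeat for every pair $u,v$. At the end $\sigma=\rho$, and there are $n+3n\binom n2\le2n^3$ states. ∎

**Corollary 9.** *Fix any $\gamma\in(0,1)$. Over MRPs with $N$ states, the worst-case distortion for approximating $d^\pi_\sim$ by Euclidean or squared Euclidean distances, in any dimension, is $\Theta(\log N)$. For fixed $D$ and large $N$, distortion $D$ can require dimension $N^{c/D}$, even if the norm is chosen to suit the MRP.*

*Proof.* Apply Theorem 8 to the hard metrics of (E1) and (E2), with $n=\lfloor(N/2)^{1/3}\rfloor$. The upper bound is (E1), applied after identifying states at distance zero. ∎

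## 4 The cost of representing bisimulation metrics

We now allow an arbitrary decoder and ask only for additive accuracy.

**Definition 10.** Let $\mathsf{bits}(N,\gamma,\varepsilon)$ be the least $B$ for which some decoder $\mathrm{Dec}:\{0,1\}^B\times\{0,1\}^B\to\mathbb R$ has the following property. Every MRP with at most $N$ states has a map $\phi:\mathcal X\to\{0,1\}^B$ such that, at discount $\gamma$,

$$|\mathrm{Dec}(\phi(x),\phi(y))-\bar d(x,y)|\le\varepsilon\qquad\text{for all }x,y\in\mathcal X.$$

A decoder with parameters fitted to the MRP is covered by appending those parameters to every $\phi(x)$.

### 4.1 Upper bounds through KSMe

**Proposition 11.** *In every MRP, $\bar d_{ks}\le\bar d\le(1+\bar d_{ks})/2$. In particular, $\bar d_{ks}+1/4$ is within $1/4$ of $\bar d$.*

*Proof.* The cost of any coupling in (1) is at least $\int|F_x-F_y|\,d\mu$, which is at least $\bar d_{ks}(x,y)$ by (2). For the upper bound, use the independent coupling, (2), and the identity

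$$1+(F_x-F_y)^2-2(F_x+F_y-2F_xF_y)=(1-F_x-F_y)^2.\qquad∎$$

**Lemma 12.** *For $N\ge2$, $\alpha\in(0,1)$ and integers $j\ge2$, uniformly in $\gamma$,*

$$\mathsf{bits}\big(N,\gamma,\tfrac14+\alpha\big)=O\big(\alpha^{-2}\log(2/\alpha)\log N\big),$$

$$\mathsf{bits}\big(N,\gamma,\tfrac14-\tfrac1{32j}\big)=O\big(j^3N^{1/j}\log N\big).$$

*Proof.* By Hoeffding's inequality and a union bound, some list of $O(\alpha^{-2}\log N)$ points $(t,u)$ approximates the second integral in (2) within $\alpha/2$ for all pairs of states. Store the values of $F_x$ at these points, each to accuracy $\alpha/8$. This determines $\bar d_{ks}$ within $\alpha$. Proposition 11 gives the first bound.

For the second, put $D=2j-1$. By (E3) there is a map $\psi$ with $O(jN^{1/j}\log N)$ coordinates such that

$$\bar d(x,y)/D\le\|\psi(x)-\psi(y)\|_\infty\le\bar d(x,y).$$

After a translation, its coordinates lie in $[0,1]$. Let $l=\max\{\bar d_{ks}(x,y),\|\psi(x)-\psi(y)\|_\infty\}$. Proposition 11 gives

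$$0\le\bar d(x,y)-l\le\min\Big\{(D-1)l,\frac{1-l}2\Big\}\le\frac{D-1}{2D-1}\le\frac12-\frac1{8j}.$$

So $l$ plus a constant is within $\frac14-\frac1{16j}$ of $\bar d(x,y)$. To determine $l$ within $\alpha=1/(32j)$, store the representation from the first paragraph and the coordinates of $\psi(x)$ to accuracy $\alpha/2$. ∎

At a fixed horizon, finitely many behaviours approximate all others, so a growing lower bound needs a growing horizon. The following form of this standard observation is proved in Appendix A.

**Lemma 13.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $\mathsf{bits}(N,\gamma,\varepsilon)\le\lceil\log N\rceil$ whenever $H\le c_\varepsilon\log^*N$.*

### 4.2 A sharp threshold

**Theorem 14.**

1. *Uniformly in $\gamma$, $\mathsf{bits}(N,\gamma,\varepsilon)$ is $O_\varepsilon(\log N)$ for $\varepsilon>1/4$, and $O(\log^4N)$ for $\varepsilon=1/4$.*

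2. *Let $\varepsilon=1/4-\beta$ with $\beta\in(0,1/4)$. If $N$ is large in terms of $\beta$ and $H\ge\log N$, then*
$$N^{c\beta^9}\le\mathsf{bits}(N,\gamma,\varepsilon)\le N^{65\beta}.$$
*If $H\ge\log^2N$, the lower bound holds even for MRPs with binary rewards and fair-coin transitions.*

3. *For the same $\varepsilon$, $\lceil\log N\rceil$ bits suffice if $H\le c_\beta\log^*N$. If $H\ge C_\beta\log^*N$, then more than $(\log N)^a$ bits are needed, for every fixed $a$ and all large $N$.*

*Proof.* **Upper bounds.** The first part follows from Lemma 12, with $j=\max\{2,\lceil\log N\rceil\}$ when $\varepsilon=1/4$. In the second part, take $j=\lfloor1/(32\beta)\rfloor$ if $\beta\le1/64$; then $1/j\le64\beta$. If $\beta>1/64$, store the index of the state and all its rounded distances, using $O_\beta(N)$ bits. The upper bound in the third part is Lemma 13.

**A hard family.** Put $k=\lceil\beta^{-1}\ln(1/\beta)\rceil$, so that $3\le k\le\beta^{-2}$. For large $n$ there is a graph $([n],E)$ with no cycle of length at most $k$ and with $|E|\ge n^{1+1/k}/4$. To obtain it, include each edge independently with probability $n^{-1+1/k}$. In expectation there are $(n-1)n^{1/k}/2$ edges and at most $kn$ short cycles. Delete an edge from each short cycle.

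For $E'\subseteq E$, let $d_{E'}$ be the path distance in $([n],E')$, and let $\rho_{E'}=\beta\min\{d_{E'},k\}$. On an edge of $E$, this metric equals $\beta$ if the edge lies in $E'$, and $\beta k$ otherwise.

Apply Theorem 6 to each $\rho_{E'}$ with $\delta=\beta/4$. Suppose that the resulting MRPs have at most $N$ states and that $T/H\le\beta/4$. For $xy\in E'$,

$$\bar d(x,y)\le\frac\beta2+\frac\beta4<\beta.$$

For $xy\in E\setminus E'$,

$$\bar d(x,y)\ge\Big(1-\frac\beta4\Big)\Big(\frac{1-\beta}2-\frac\beta4\Big)>\frac12-\beta.$$

An estimate with error at most $1/4-\beta$ therefore satisfies, for every $xy\in E$,

$$xy\in E'\iff\mathrm{Dec}(\phi(x),\phi(y))<\tfrac14.\tag{8}$$

The strings $\phi(1),\dots,\phi(n)$ thus determine $E'$. There are $2^{|E|}$ choices of $E'$, so

$$\mathsf{bits}(N,\gamma,\varepsilon)\ge|E|/n\ge n^{1/k}/4.$$

**Choice of $n$.** For the second part, take $n=\lfloor N^{\delta^7/C}\rfloor$. Theorem 6(a) has $T=o(\log N)$, and Theorem 6(b) has $T=o(\log^2N)$. In each case $T/H\le\beta/4$ for large $N$, and the bound is at least $N^{c\beta^9}$.

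For the third part, use Theorem 6(c) with $n=\lfloor(\log N)^{1/\alpha}\rfloor$. For large $N$ we have $T\le C\log^*N$, so $C_\beta=4C/\beta$ suffices. The bound is at least $(\log N)^{1/(\alpha k)}/8$, and $\alpha$ can be taken arbitrarily small. ∎

### 4.3 Learnable parameterisations

Real features of unlimited precision do not remove the obstruction for the usual decoders. A *circuit of size $W$* is a sequence of $W$ gates, the last of which is the output. Each gate is a coordinate of $\phi(x)$, a coordinate of $\phi(y)$, a real constant, or the sum, product or maximum of two earlier gates.

In $\mathbb R^m$, inner products and the squared Euclidean, $\ell_1$ and $\ell_\infty$ distances have circuits of size $O(m)$. A ReLU network has a circuit of size proportional to its number of units and connections.

**Corollary 15.** *Let $\beta\in(0,1/4)$, let $N$ be large in terms of $\beta$, and let $H\ge\log N$. There is an MRP with at most $N$ states for which every real embedding and circuit that approximate $\bar d$ within $1/4-\beta$ satisfy $W\ge N^{c\beta^9}$. Both the embedding and the circuit may depend on the MRP.*

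*Proof.* Suppose that size $W$ suffices for every member of the hard family used in Theorem 14(2). At most $W$ coordinates are read, so we may assume that the embedding has dimension $W$. There are at most $(6W^2)^W$ ways to wire the circuit.

Fix a wiring. The constants and the vectors $\phi(1),\dots,\phi(n)$ comprise at most $(n+1)W$ real variables. Fix also an edge of $E$ and a choice of argument at every maximum gate. Each gate is then a polynomial of degree at most $2^W$ in these variables.

Over all edges and all such choices, list the output minus $1/4$ and the difference of the arguments at each maximum gate. The list has at most $n^2(W+1)2^W$ polynomials. Their signs determine, gate by gate, which arguments are actually selected. By (8), they therefore determine $E'$.

Applying (E4) and summing over wirings gives

$$n^{1+1/k}/4\le|E|=O\big(nW(W+\log n)\big).$$

Hence $W=\Omega(n^{1/(2k)})$ for large $n$, which gives the claim. ∎

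## 5 Discussion

Castro et al. (2023) proposed that KSMe is easier to embed than the bisimulation metric. Our results confirm this in the worst case, with an exponential separation that holds for every decoder. They also give KSMe an optimality property. After a constant shift, it approximates the bisimulation metric within a quarter of the value range, and improving on that by any constant costs polynomially many bits per state.

The separation persists at a fixed discount factor if the accuracy is allowed to shrink slowly. In Theorem 6(a) we then have $\gamma^T=n^{-o(1)}$. Repeating the proof of Theorem 14 for $\gamma^{-T}\bar d$, with $\beta=1/8$, shows that $N^{\Omega(1)}$ bits are needed at some accuracy $N^{-o(1)}$. The sampling argument of Lemma 12 represents KSMe to that accuracy with $N^{o(1)}$ bits.

The states that carry the hard geometry in Theorem 6 all have the same law of rewards, and hence the same value. They differ only in how the uncertainty about the eventual reward is resolved over time. A representation trained to match bisimulation distances can therefore need enormous capacity to separate states that policy evaluation treats identically.

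These are asymptotic, worst-case results with large constants. They ask for accuracy on every pair of states, and do not show that any particular benchmark is hard. The exponent in Theorem 14(2) is determined only between $c\beta^9$ and $65\beta$.

## 6 Conclusion

On-policy bisimulation metrics of polynomial size contain every finite geometry at constant scale, up to an exponential transformation that cannot be improved. As a result, once the horizon is logarithmic in the number of states, they admit representations of polylogarithmic size exactly when the permitted constant error is at least a quarter of the value range. Guarantees of greater accuracy for compact representations must restrict the environment or the pairs of states on which accuracy is required.

## A Extra technical results

**Proof of Lemma 5.** Put $B_0=\max\{64,\lceil2/\eta\rceil\}$. While the current string has length $B'>B_0$, shorten it as follows. Choose a power of two $q\in[B'^2,2B'^2)$, and read the string as the coefficients of a polynomial $f$ over $\mathbb F_q$. Draw $\lambda\in\mathbb F_q$, and replace the string by $(\lambda,f(\lambda))$.

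Distinct strings become equal only if both runs draw the same $\lambda$ and it is a root of $\Delta f$. Under any coupling, this has conditional probability at most $B'/q\le1/B'$. The new length is at most $4\log B'+2\le B'/2$. Summing over the rounds, distinct inputs become equal with probability at most $2/B_0\le\eta$.

Above an absolute constant, two rounds reduce the length $B'$ to at most $\log B'$. So there are $O(\log^*B)$ such rounds, and they draw $O(B)$ bits in total.

Now read the remaining string as an index $j\in[2^{B_0}]$. Perform $2^{B_0}$ further rounds, drawing one bit in each, and output the bit drawn in the $j$th. This is a fair bit.

If the two runs have different indices, the later of the two output bits is uniform given a past that contains the earlier one. The outputs then differ with probability exactly $1/2$, under every coupling. This gives the lower bound. If the runs have the same index and use the same strings, their outputs agree, which gives the upper bound. ∎

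**Proof of Lemma 13.** Put $t=\lceil H\ln(4/\varepsilon)\rceil$ and $J=\lceil4H/\varepsilon\rceil$. We build a reference MRP with layers $\mathcal T_0,\dots,\mathcal T_t$, of sizes $n_0,\dots,n_t$.

The layer $\mathcal T_0$ is a single absorbing state with reward zero. The layer $\mathcal T_i$ has one state for each pair consisting of a reward in $\{0,1/J,\dots,1\}$ and a distribution on $\mathcal T_{i-1}$ whose probabilities are multiples of $1/(Jn_{i-1})$. Thus

$$n_i\le(J+1)\,2^{(J+1)n_{i-1}}\le2^{3Jn_{i-1}}.$$

The numbers $z_i=6Jn_i$ satisfy $z_i\le z_{i-1}2^{z_{i-1}/2}\le2^{z_{i-1}}$. Hence

$$\log^*n_t\le t+\log^*(6J)=O_\varepsilon(H).$$

If $H\le c_\varepsilon\log^*N$ with $c_\varepsilon$ small enough, then $n_t\le N$.

Given any MRP, define maps $\phi_i:\mathcal X\to\mathcal T_i$ recursively, with $\phi_0$ constant. To define $\phi_i(x)$, round $r_x$ within $1/J$, and round the image of $P_x$ under $\phi_{i-1}$ within total variation distance $1/J$.

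In the disjoint union of the two MRPs, put $\epsilon_i=\max_x\bar d(x,\phi_i(x))$. Since $\bar d\le1$, the fixed-point equation gives

$$\epsilon_i\le\frac{1-\gamma}J+\gamma\Big(\epsilon_{i-1}+\frac1J\Big).$$

Therefore $\epsilon_t\le\gamma^t+H/J\le\varepsilon/2$.

Represent $x$ by the index of $\phi_t(x)$, and let the decoder return the distance in the reference MRP. By the triangle inequality, its error is at most $2\epsilon_t\le\varepsilon$. ∎
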